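# Sliced Wasserstein PCA: Which Spectra Are Possible?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for PCA of probability measures rest on an assumed decay of the covariance eigenvalues $\lambda_j$. We show that the sliced Wasserstein embedding itself forces a decay, and we determine it. For random measures on the unit ball of $\mathbb R^d$ with $d\ge3$, one always has $\sum_j j^{2/d}\lambda_j\le C_d$. Conversely, every nonincreasing sequence satisfying this inequality with a smaller constant lies below the spectrum of some random measure. The worst-case reconstruction error with $q$ components is of order $q^{-2/d}$ for $d\ge3$, and $q^{-1}\log q$ for $d=2$. Slow decay also arises from sampling alone: for Gaussian measures observed through $m$ points, $\lambda_j\asymp(m/j)^{(d+2)/(d-1)}$ for all $j\ge m^d$. Finally, we bound the PCA excess risk without any spectral or subgaussian assumption. In the dense regime, its minimax rate uniformly in $q$ is $n^{-\min(1/2,\,2/d)}$, which is parametric exactly when $d\le4$.

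## 1 Introduction

We study principal component analysis (PCA) of a population of distributions, such as cytometry samples or 3D shapes. A random probability measure $\mu$ is mapped into a Hilbert space $\mathcal H$ by an embedding $\Phi$. One then diagonalizes
$$\Sigma=\mathbb E[\Phi(\mu)\otimes\Phi(\mu)],$$
whose eigenvalues we denote by $\lambda_1\ge\lambda_2\ge\cdots$. An orthogonal projector $P$ has reconstruction error $R(P)=\mathbb E\|\Phi(\mu)-P\Phi(\mu)\|^2$. Among projectors of rank $q$, this error is minimized by the projector $P_{\le q}$ on the $q$ leading eigenvectors.

Gachon, Bigot and Cazelles (2026) analyze this procedure when $n$ independent copies $\mu_i$ of $\mu$ are each observed through the empirical measure $\hat\mu_i$ of $m$ samples. Let $\hat P_{\le q}$ be the PCA projector of $\hat\Sigma=n^{-1}\sum_i\Phi(\hat\mu_i)\otimes\Phi(\hat\mu_i)$, and set
$$\mathcal E_q=\mathbb E\big[R(\hat P_{\le q})-R(P_{\le q})\big],\qquad r_m=\big(\mathbb E\|\Phi(\mu_1)-\Phi(\hat\mu_1)\|^2\big)^{1/2}.$$
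Their Corollary 3.10 gives, for $q\le n$,
$$\mathcal E_q\lesssim n^{-1/2}+\sqrt q\,r_m \tag{1}$$
if $\Phi(\mu)$ is subgaussian and $\lambda_j\asymp j^{-\alpha}$ with $\alpha>3/2$.

The last hypothesis comes from functional PCA, where any summable nonincreasing sequence can be a spectrum. Embedded probability measures, however, form a very small part of $\mathcal H$. This raises a question: *which spectra can a random probability measure have?* The answer tells us how many components may be needed, and when the hypothesis behind (1) is a real restriction.

### 1.1 Contributions

We answer the question for the sliced Wasserstein (SW) embedding.

(i) We find the worst-case order of the eigenvalues and of the reconstruction error in every dimension $d\ge2$, including a logarithmic factor in the plane (Theorem 3.1). For $d\ge3$, we characterize the sequences that lie below a spectrum, up to a constant factor (Theorem 3.2).

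(ii) We bound the spectrum of measures observed through $m$ samples. Gaussian measures attain the bound at every index $j\ge m^d$ (Theorem 3.4).

(iii) We bound $\mathcal E_q$ assuming only bounded support (Theorem 3.5). For $d\le4$, inequality (1) holds for every $q$, without its two hypotheses and without the factor $\sqrt q$. For $d\ge5$, no estimator attains the rate $n^{-1/2}$ uniformly in $q$.

### 1.2 Related works

Linear approximation of quantile functions has been studied in model reduction. Ehrlacher et al. (2020) and Antil et al. (2026) bound Kolmogorov widths for solutions of particular one-dimensional equations. Long et al. (2023) apply PCA to sliced quantiles numerically. Leluc et al. (2024) use regularity in the direction to compute SW distances. We know of no earlier determination of the widths of the SW embedding for $d\ge2$. Discretizing the level and the direction separately gives the squared error $q^{-2/(d+1)}$, which turns out not to be optimal.

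The closest sharp widths are those of Siegel and Xu (2024) for ridge functions. Our comparison result for linearized optimal transport (LOT), Proposition 3.3, is a variant of their result for half-spaces. The exponent $(d+2)/(d-1)$ in Theorem 3.4 is that of the ReLU kernel on the sphere (Bach, 2017), which essentially corresponds to $m=2$. What is new there is the sharp dependence on $m$.

For the excess risk, Blanchard et al. (2007) treat bounded data and Reiß and Wahl (2020) treat subgaussian data. Their refined bounds depend on spectral quantities of the unknown law. For $d=1$, Bourarach et al. (2026) find the minimax rate of covariance estimation in both $n$ and $m$.

Our proofs use Lipschitz truncation (Acerbi and Fusco, 1984) and hyperbolic crosses (Dũng et al., 2018). They also use the link between noise sensitivity and Hermite expansions (see Klivans et al., 2008).

### 1.3 Notation

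Throughout, $d\ge2$, $B$ is the closed unit ball of $\mathbb R^d$, and $\mathcal M(B)$ is the set of probability measures on $B$. The uniform probability on $\mathbb S^{d-1}$ is $\sigma$, and $\mathcal P_q$ is the set of orthogonal projectors of rank $q$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and on the fixed exponents $s,\beta$ below.

## 2 Background

### 2.1 Embeddings

The **SW embedding** of $\nu$ is the function $Q=\Phi^{\rm SW}(\nu)\in L^2((0,1)\times\mathbb S^{d-1})$ such that $Q(\cdot,\theta)$ is the quantile function of $\theta\cdot X$ for $X\sim\nu$. If $\nu\in\mathcal M(B)$, then
$$|Q|\le1,\qquad Q(\cdot,\theta)\text{ is nondecreasing},\qquad |Q(t,\theta)-Q(t,\theta')|\le|\theta-\theta'|. \tag{2}$$
On $B$ one has $r_m\lesssim m^{-1/4}$ (Gachon et al., 2026, Table 1).

The **LOT embedding** is $\Phi^{\rm LOT}(\nu)=T_\nu-\mathrm{Id}\in L^2(\rho;\mathbb R^d)$, where $T_\nu$ is the Brenier map from a reference measure $\rho$ to $\nu$. We take $\rho$ uniform on the cube $\Omega=[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^d$.

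### 2.2 Eigenvalues and widths

The squared Kolmogorov width of an embedding is
$$w_q=\inf_{P\in\mathcal P_q}\ \sup_{\nu\in\mathcal M(B)}\|\Phi(\nu)-P\Phi(\nu)\|^2 .$$
Every random measure on $B$ satisfies
$$q\lambda_{2q}\le\sum_{j>q}\lambda_j=\min_{P\in\mathcal P_q}R(P)\le w_q. \tag{3}$$

We prove upper bounds on eigenvalues for $\Sigma$, and lower bounds for the centered operator $\operatorname{Cov}\Phi(\mu)\preceq\Sigma$. All our spectral statements therefore hold for both. The lower bounds use two standard facts about a random element $\phi$ of $\mathcal H$.

* **(F1)** If $\operatorname{Var}\langle\phi,f\rangle\ge a\|f\|^2$ on a subspace of dimension $j$, then $\lambda_j(\operatorname{Cov}\phi)\ge a$.
* **(F2)** For any random variable $Z$, one has $\operatorname{Cov}\phi\succeq\mathbb E\operatorname{Cov}(\phi\mid Z)$.

## 3 Theoretical results

### 3.1 The spectra of the SW embedding

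Suprema over $\mu$ range over all random measures on $B$.

**Theorem 3.1.** *For the SW embedding and all $q\ge1$,*
$$\sup_\mu\sum_{j>q}\lambda_j\ \asymp\ q\sup_\mu\lambda_q\ \asymp\ w_q\ \asymp\ \begin{cases}q^{-1}\log(2q),&d=2,\\ q^{-2/d},&d\ge3.\end{cases}$$

For $d\ge3$, no single random measure attains this order at every $q$. The next theorem describes what can be attained simultaneously.

**Theorem 3.2.** *Let $d\ge3$ and consider the SW embedding.*

*(i) Every random measure on $B$ satisfies $\sum_jj^{2/d}\lambda_j\le C$.*

*(ii) If $a_1\ge a_2\ge\dots\ge0$ and $\sum_jj^{2/d}a_j\le c$, then some random measure on $B$ satisfies $\lambda_j\ge a_j$ for all $j$.*

*Sketch of proof.* The full proofs of both theorems are in Appendices A and B. The properties (2) imply that $Q$ has, jointly, $s$ derivatives in $t$ and $1-s$ derivatives in $\theta$ in $L^2$, for every $s<1/2$. This suffices when $d\ge3$, while the plane requires an endpoint argument. For the lower bounds, we put randomly perturbed weights on $N$ points of the moment curve. Half-spaces cut these points in about $N^d$ ways, and a fixed proportion of the cuts produce uncorrelated modes of variance at least $cN^{-d-2}$. ∎

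The LOT embedding is simpler, and its worst-case decay is slower.

**Proposition 3.3.** *For the LOT embedding, $w_q\asymp q^{-1/d}$, and some random measure on $B$ satisfies $\lambda_j\asymp j^{-1-1/d}$.*

The proof is in Appendix C.

### 3.2 The spectrum of sampled measures

For fixed $m$, the operator $\hat\Sigma$ estimates $\Sigma_m=\mathbb E[\Phi(\hat\mu_1)\otimes\Phi(\hat\mu_1)]$ rather than $\Sigma$. The following result does not require bounded support.

**Theorem 3.4.** *Let $m\ge2$ and consider the SW embedding.*

*(i) If $M_2=\mathbb E\int|x|^2d\mu(x)<\infty$, then for all $j\ge1$,*
$$\lambda_j(\Sigma_m)\lesssim M_2\,(m/j)^{\frac{d+2}{d-1}}.$$

*(ii) If $\mu=\mathcal N(b,\tau^2I_d)$ with $(b,\tau)$ random and square integrable, then for all $j\ge m^d$,*
$$\lambda_j(\Sigma_m)\gtrsim\mathbb E[\tau^2]\,(m/j)^{\frac{d+2}{d-1}}.$$

The model in (ii) is the one simulated by Gachon et al. (2026), and its operator $\Sigma$ has rank at most $d+1$. After sampling, the eigenvalue of index $j=m^d$ has order $j^{-1-2/d}$. For $d\ge3$, this is the worst-case order in Theorem 3.1. It occurs even when all the $\mu_i$ are equal.

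*Sketch of proof.* The full proof is in Appendix D. Both bounds count the points whose rank changes when the direction moves slightly. For Gaussian points, this count locates the mass of the Hermite expansion of the sorting map, and that expansion determines the covariance. ∎

### 3.3 PCA excess risk

Set $\beta=2/d$ for SW with $d\ge3$, and $\beta=1/d$ for LOT. For SW with $d=2$, fix any $\beta\in[1/2,1)$.

**Theorem 3.5.** *(i) For every random measure on $B$ and all $n,m,q\ge1$,*
$$\mathcal E_q\lesssim n^{-1/2}\min(q,n)^{1/2-\beta}+r_m .$$
*In particular, $\sup_q\mathcal E_q\lesssim n^{-\min(1/2,\beta)}+r_m$.*

*(ii) For every $n\ge1$,*
$$\sup_{q\ge1}\ \inf_{\tilde P}\ \sup_\mu\ \mathbb E\big[R(\tilde P)-R(P_{\le q})\big]\gtrsim n^{-\min(1/2,\beta)} .$$
*Here $\tilde P$ ranges over all $\mathcal P_q$-valued estimators, including those that observe $\mu_1,\dots,\mu_n$ exactly.*

*Sketch of proof.* The full proof is in Appendix E. The widths control the fourth moment of the part of $\Phi(\mu)$ carried by small eigenvalues. This replaces subgaussianity in a localization argument. The lower bound uses $q=1$ and $q=2n$. ∎

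### 3.4 Implications of the main theorems

**The decay hypothesis.** Suppose that $\mu$ is a random measure on $B$ whose SW eigenvalues satisfy $\lambda_j\asymp j^{-\alpha}$. Then $\alpha\ge2$ if $d=2$, and $\alpha>1+2/d$ if $d\ge3$. The condition $\alpha>3/2$ is thus automatic for $d\le4$, which covers 3D shapes and RGB images. For $d\ge5$, Theorem 3.2(ii) gives spectra with $\lambda_j\gtrsim j^{-\alpha}$ for some $\alpha<3/2$.

**Number of components.** For $d\ge3$, a root mean squared error $\varepsilon$ requires about $\varepsilon^{-d}$ SW components in the worst case, against $\varepsilon^{-2d}$ for LOT. Slicing removes the dimension from the rate of $r_m$, but it only halves this exponent.

**Discretization.** It is customary to use the same $T$ quantile levels in each of $p$ directions. Such product spaces cannot reconstruct the embedding at the optimal rate.

**Proposition 3.6.** *Let $U\subset L^2(0,1)$ and $W\subset L^2(\sigma)$ be subspaces of dimensions $T,p\ge1$. Some $\nu\in\mathcal M(B)$ satisfies*
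$$\operatorname{dist}\big(\Phi^{\rm SW}(\nu),\ \operatorname{span}\{u(t)w(\theta):u\in U,\ w\in W\}\big)^2\gtrsim T^{-1}+p^{-\frac2{d-1}}\ge(Tp)^{-\frac2{d+1}}.$$

The proof is in Appendix B.4. The optimal spaces of Appendix A instead use more levels at low angular frequencies than at high ones.

## 4 Conclusion

The geometry of the SW embedding determines the worst-case spectrum of PCA of probability measures. It also yields excess risk bounds that assume only bounded support, with a change of behavior after dimension four. We have not shown that Theorem 3.5(i) is optimal for each intermediate $q$, nor in $m$. Our extremal measures are discrete, and we leave open the worst-case spectrum for measures with bounded densities.

## References

* Acerbi, E. and Fusco, N. (1984). Semicontinuity problems in the calculus of variations. *Arch. Ration. Mech. Anal.* 86.
* Antil, H. et al. (2026). Reduced order modeling of one-dimensional conservative PDEs via the cumulative distribution transform. arXiv:2607.17066.
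* Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.
* Blanchard, G., Bousquet, O. and Zwald, L. (2007). Statistical properties of kernel principal component analysis. *Mach. Learn.* 66.
* Bourarach, N., Heck, G. and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.
* Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation.* Birkhäuser.
* Ehrlacher, V., Lombardi, D., Mula, O. and Vialard, F.-X. (2020). Nonlinear model reduction on metric spaces. Application to one-dimensional conservative PDEs in Wasserstein spaces. arXiv:1909.06626.
* Gachon, E., Bigot, J. and Cazelles, E. (2026). PCA of probability measures: sparse and dense sampling regimes. arXiv:2602.02190.
* Klivans, A., O'Donnell, R. and Servedio, R. (2008). Learning geometric concepts via Gaussian surface area. *FOCS.*
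* Leluc, R., Dieuleveut, A., Portier, F., Segers, J. and Zhuman, A. (2024). Sliced-Wasserstein estimation with spherical harmonics as control variates. arXiv:2402.01493.
* Long, T., Barnett, R., Jefferson-Loveday, R., Stabile, G. and Icardi, M. (2023). A reduced-order model for advection-dominated problems based on Radon cumulative distribution transform. arXiv:2304.14883.
* Reiß, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.* 48.
* Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

## A Proof of the upper bounds in Theorems 3.1 and 3.2

Fix $\nu\in\mathcal M(B)$ and let $Q=\Phi^{\rm SW}(\nu)$. For each $\theta$, the derivative $\kappa_\theta=\partial_tQ(\cdot,\theta)$ is a nonnegative measure on $(0,1)$ of mass at most $2$.

### A.1 Dimension at least three

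The spherical harmonics of degree $\ell$ form a space of dimension $\asymp(1+\ell)^{d-2}$, on which $-\Delta$ acts as $\ell(\ell+d-2)$. Choose an orthonormal basis $(Y_{\ell i})_i$ of this space. The normalized functions $\cos(\pi kt)Y_{\ell i}(\theta)$, with $k,\ell\ge0$, form an orthonormal basis of $\mathcal H$. Write $f_{k\ell i}$ for the coefficients of $f$, and set
$$\|f\|_{s,s'}^2=\sum_{k,\ell,i}(1+k)^{2s}(1+\ell)^{2s'}f_{k\ell i}^2 .$$
For Lipschitz $f$, we have $\|f\|_{1,0}\lesssim\|f\|+\|\partial_tf\|$ and $\|f\|_{0,1}\lesssim\|f\|+\|\nabla_\theta f\|$. Hölder's inequality gives $\|f\|_{s,1-s}\le\|f\|_{1,0}^s\|f\|_{0,1}^{1-s}$.

**Lemma A.1.** *For $0\le s<1/2$, one has $\|Q\|_{s,1-s}\lesssim1$.*

*Proof.* For $a\ge1$, let
$$Q^a(t,\theta)=\inf_{u\in(0,1)}\{Q(u,\theta)+a|t-u|\}.$$
This function is $a$-Lipschitz in $t$ and $1$-Lipschitz in $\theta$. Moreover $-1\le Q^a\le Q^{2a}\le Q$.

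If $Q^a(t,\theta)<Q(t,\theta)$, then $\kappa_\theta([u,t])>a(t-u)$ for some $u<t$. Apply the Hardy–Littlewood weak-type inequality for each $\theta$. It shows that the set $E_a=\{Q^a<Q\}$ has measure at most $C/a$.

The Lipschitz function $f_a=Q^{2a}-Q^a$ vanishes outside $E_a$, so its gradient vanishes almost everywhere outside $E_a$. Since $|f_a|\le2$, $|\partial_tf_a|\le3a$ and $|\nabla_\theta f_a|\le2$, we obtain
$$\|f_a\|_{1,0}\lesssim a^{1/2},\qquad\|f_a\|_{0,1}\lesssim a^{-1/2},\qquad\|f_a\|_{s,1-s}\lesssim a^{s-1/2}.$$
Finally, $Q=Q^1+\sum_{r\ge0}f_{2^r}$ in $L^2$. We have $\|Q^1\|_{s,1-s}\lesssim1$, and the bounds on the other terms are summable. ∎

Let $d\ge3$ and $\omega_{k\ell}=\max\{1+\ell,\ (1+k)^{2/5}(1+\ell)^{3/5}\}$. Lemma A.1 with $s=0$ and $s=2/5$ gives $\sum\omega_{k\ell}^2Q_{k\ell i}^2\lesssim1$. The number of basis functions with $\omega_{k\ell}\le L$ is at most
$$C\sum_{1+\ell\le L}(1+\ell)^{d-2}\,L^{5/2}(1+\ell)^{-3/2}\lesssim L^d,$$
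because $d>5/2$. Enumerate the basis as $(e_j)_{j\ge1}$ by increasing weight. The weight of $e_j$ is then at least $cj^{1/d}$, and so
$$\sum_jj^{2/d}\langle Q,e_j\rangle^2\lesssim1 .$$
In particular, $w_q\lesssim q^{-2/d}$.

For a random measure, (3) gives $\sum_{j>q}\lambda_j\le\sum_{j>q}\mathbb E\langle\Phi(\mu),e_j\rangle^2$ for all $q\ge0$. Multiplying by $(q+1)^{2/d}-q^{2/d}$ and summing over $q$ proves Theorem 3.2(i).

### A.2 Dimension two

Identify directions with angles. For $L\ge1$, let $\Pi_L$ be the projector on the Fourier frequencies $|\ell|\le L$. For $0<L<1$, set $\Pi_L=0$. If $g$ is $1$-Lipschitz on the circle and $0\le g\le1$, then
$$\|g-\Pi_Lg\|^2\lesssim\int\min(g,1/L)^2\,d\sigma. \tag{4}$$
This is immediate for $L<1$. For $L\ge1$, Parseval's identity bounds the left side by $CL\int_0^{1/L}\|g(\cdot+h)-g\|^2dh$. Then (4) follows from
$$|g(\theta+h)-g(\theta)|\le\min\{1/L,\ \max(g(\theta),g(\theta+h))\}.$$

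For a dyadic interval $I$, let $h_I$ be the normalized Haar function that is positive on the right half of $I$. Write
$$Q(t,\theta)=g_0(\theta)+\sum_I|I|^{1/2}h_I(t)\,g_I(\theta).$$
Here $g_I(\theta)$ is half the difference between the averages of $Q(\cdot,\theta)$ on the two halves of $I$. By (2), the functions $g_0$ and $g_I$ are $1$-Lipschitz, and $0\le g_I(\theta)\le\min(1,\kappa_\theta(I))$.

Fix $K\ge1$. Replace $g_0$ by $\Pi_Kg_0$ and each $g_I$ by $\Pi_{K|I|}g_I$. This defines an orthogonal projector of rank at most $CK\log(2K)$. The squared error on $g_0$ is at most $K^{-2}$.

Put $u_I=K|I|\kappa_\theta(I)$. By (4), the remaining squared error is at most a constant times
$$\int\sum_I|I|\min\Big(\kappa_\theta(I),\frac1{K|I|}\Big)^2d\sigma=\frac1K\iint\sum_{I\ni t}\min(u_I,u_I^{-1})\,d\kappa_\theta(t)\,d\sigma(\theta).$$
Along the dyadic intervals containing $t$, the number $u_I$ is at least halved at each generation. The inner sum is therefore at most $4$, and the total squared error is $O(1/K)$. Hence $w_q\lesssim q^{-1}\log(2q)$.

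In every dimension, the other upper bounds of Theorem 3.1 follow from (3).

## B Proof of the lower bounds in Theorems 3.1 and 3.2

### B.1 Random weights on the moment curve

Let $N\ge N_0(d)$ be odd. Define
$$\gamma(u)=d^{-1/2}(u,u^2,\dots,u^d),\qquad x_i=\gamma(i/N)\in B,\quad1\le i\le N.$$
Let $\xi_1,\dots,\xi_{N-1}$ be independent and uniform on $(-\frac1{2d},\frac1{2d})$, and set $\xi_0=\xi_N=0$. We consider the random probability measure
$$\mu^N=\sum_{i=1}^Np_i\delta_{x_i},\qquad p_i=\frac{1+\xi_i-\xi_{i-1}}N .$$

For a nonempty proper subset $S$ of $\{1,\dots,N\}$, put $p(S)=\sum_{i\in S}p_i$ and
$$g_S(\theta)=\Big(\min_{i\notin S}\theta\cdot x_i-\max_{i\in S}\theta\cdot x_i\Big)_+ .$$
Let $\mathcal S$ be the family of sets with $g_S\not\equiv0$. The jumps of a discrete quantile function are the gaps between consecutive atoms. Therefore $Q=\Phi^{\rm SW}(\mu^N)$ is given by
$$Q(t,\theta)=\min_i\theta\cdot x_i+\sum_{S\in\mathcal S}g_S(\theta)\,\mathbf 1\{t>p(S)\}. \tag{5}$$

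If $g_S(\theta)>0$, then $S$ is the unique set of $|S|$ points that are lowest in the direction $\theta$. Consequently,
$$g_Sg_{S'}=0\quad\text{whenever }S\ne S'\text{ and }|S|=|S'|. \tag{6}$$

Let $\partial S$ be the set of $i\in\{1,\dots,N-1\}$ such that exactly one of $i$ and $i+1$ belongs to $S$. It is nonempty, and it determines $S$ up to complementation. By telescoping,
$$Np(S)=|S|+\eta_S,\qquad\eta_S=\sum_{i\in\partial S}\pm\xi_i .$$

If $g_S(\theta)>0$, then for some $y$ the polynomial $\theta\cdot\gamma(u)-y$ changes sign in $(\frac iN,\frac{i+1}N)$ for each $i\in\partial S$. Thus $|\partial S|\le d$ for every $S\in\mathcal S$. It follows that $|\eta_S|<1/2$, that is,
$$p(S)\in I_{|S|},\qquad I_k=\Big(\frac{k-1/2}N,\frac{k+1/2}N\Big).$$

For integers $1\le k<N/2$ and $r\ge1$, define the orthonormal functions
$$\varphi_{k,r}(t)=\sqrt{2N}\cos\big(2\pi dr(Nt-k+\tfrac12)\big)\mathbf 1_{I_k}(t).$$

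**Lemma B.1.** *There are centered orthonormal random variables $Z_{S,r}$, indexed by $S\in\mathcal S$ with $|S|<N/2$ and by $r\ge1$, such that*
$$\int_0^1Q(t,\cdot)\varphi_{k,r}(t)\,dt=-\frac1{2\pi dr\sqrt N}\sum_{S\in\mathcal S,\ |S|=k}Z_{S,r}\,g_S .$$

*Proof.* The integral $\int_z^1\varphi_{k,r}$ vanishes for $z\notin I_k$. Integrating (5) therefore gives the formula, with
$$Z_{S,r}=\sqrt2\sin\big(2\pi dr(\eta_S+\tfrac12)\big).$$
For $i\in\partial S$, the variable $d\eta_S$ is uniform modulo $1$ conditionally on all the $\xi_{i'}$ with $i'\neq i$. Hence, for fixed $S$, the $Z_{S,r}$ are centered and orthonormal.

If $S\ne S'$ both have size less than $N/2$, some index $i$ belongs to exactly one of $\partial S$ and $\partial S'$. Integrating over $\xi_i$ first gives $\mathbb E[Z_{S,r}Z_{S',r'}]=0$. ∎

Call $S$ *good* if $|S|<N/2$, $|\partial S|=d$, and the elements of $\partial S$ are at mutual distance at least $N/(2d)$.

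**Lemma B.2.** *There are at least $cN^d$ good sets. Each satisfies $\int g_S\,d\sigma\gtrsim N^{-d}$ and $\|g_S\|^2\gtrsim N^{-d-1}$.*

*Proof.* Choose integers $i_a\in[\frac{(2a-1)N}{2d},\frac{aN}{d})$ for $1\le a\le d$. Since $N$ is odd, each choice is the boundary of exactly one good set. This proves the count.

For a good set $S$, let
$$F(u)=\pm\prod_{i\in\partial S}\Big(u-\frac{i+1/2}N\Big),$$
with the sign chosen so that $F(i/N)<0$ exactly when $i\in S$. Each node $i/N$ is at distance at least $1/(2N)$ from the nearest root, and at least $1/(4d)$ from the other roots. Hence $|F(i/N)|\ge c/N$.

Write $F(u)=v\cdot\gamma(u)-y$, where $1\le|v|\le C$. Then $g_S(v/|v|)\gtrsim1/N$. Since $g_S$ is $2$-Lipschitz, the bound $g_S\gtrsim1/N$ holds on a cap of radius $c/N$. This cap has measure $\gtrsim N^{1-d}$, which gives both estimates. ∎

### B.2 Dimension at least three

By (6), the functions $\varphi_{|S|,1}(t)\,g_S(\theta)/\|g_S\|$, for $S$ good, are orthonormal. By Lemma B.1 and (6), the coefficients of $Q$ on these functions are uncorrelated, with variances
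$$\frac{\|g_S\|^2}{(2\pi d)^2N}\gtrsim N^{-d-2}.$$
Apply (F1) with $N\asymp j^{1/d}$. For every $j\ge1$, we obtain a random measure $\mu^{(j)}$ on $B$ with
$$\lambda_j\big(\operatorname{Cov}\Phi(\mu^{(j)})\big)\ge c_0\,j^{-1-2/d}. \tag{7}$$
Together with (3), this completes the proof of Theorem 3.1 for $d\ge3$.

To prove Theorem 3.2(ii), set $\pi_r=c_0^{-1}2^{(r+1)(1+2/d)}a_{2^r}$ for $r\ge0$. Since $(a_j)$ is nonincreasing,
$$\sum_r\pi_r\le C\sum_jj^{2/d}a_j\le1$$
when $c$ is small enough. Draw $\mu$ from the law of $\mu^{(2^{r+1})}$ with probability $\pi_r$, and set $\mu=\delta_0$ with the remaining probability. For $2^r\le j<2^{r+1}$, (F2) and (7) give $\lambda_j\ge a_{2^r}\ge a_j$. ∎

### B.3 Dimension two

Let $N/4\le k<N/2$ and $1\le i\le N-1-k$. The set $S=\{i+1,\dots,i+k\}$ is good.

If $g_S(\theta)>0$, the separating quadratic has a positive leading coefficient. Its roots $u_1,u_2$ lie in two prescribed intervals of length $1/N$, and $\theta$ is a positive multiple of $(-u_1-u_2,1)$. So $g_S$ is supported on an arc of length at most $2/N$. For $1\le\ell\le N$, its Fourier coefficients therefore satisfy
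$$|\hat g_S(\ell)|\ge\cos(1)\int g_S\,d\sigma\gtrsim N^{-2}.$$
Summing over $i$ gives
$$\sum_{|S|=k}|\hat g_S(\ell)|^2\gtrsim N^{-3}\qquad(N/4\le k<N/2,\ \ 1\le\ell\le N). \tag{8}$$

Let $A$ be a large integer and $K=16^A$. Draw $a$ uniformly from $\{A+1,\dots,2A\}$ and set $N=2^a+1$. Let $\mu$ be $\mu^N$ rotated by an independent uniform angle. Its covariance commutes with rotations, so it preserves each of the mutually orthogonal spaces
$$\mathcal H_\ell=\{u(t)\cos\ell\theta+v(t)\sin\ell\theta:\ u,v\in L^2(0,1)\},\qquad \ell\ge1.$$

Fix a value of $a$ and an integer $\ell\in(2^{a-1},2^a]$. Consider the test functions
$$f(t,\theta)=\sqrt2\cos(\ell\theta)\sum_{N/4\le k<N/2}\ \sum_{1\le r\le K/4^a}b_{k,r}\,\varphi_{k,r}(t).$$
They form a subspace of $\mathcal H_\ell$ of dimension $\gtrsim K2^{-a}$. Condition on $a$ and on the rotation, apply Lemma B.1, and average over the rotation. By (F2) and (8),
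$$\operatorname{Var}\langle\Phi(\mu),f\rangle\ge\frac1A\sum_{k,r}\frac{b_{k,r}^2}{(4\pi r)^2N}\sum_{|S|=k}|\hat g_S(\ell)|^2\gtrsim\frac{\|f\|^2}{AK^2}.$$

Apply (F1) in each $\mathcal H_\ell$, and add the dimensions over $\ell$ and $a$. We find at least $cAK$ eigenvalues larger than $c/(AK^2)$. Given $j$, take the smallest admissible $A$ with $cAK\ge j$. Then $AK\asymp j$ and $A\asymp\log(2j)$, so $\lambda_j\gtrsim j^{-2}\log(2j)$. With (3), this completes the proof of Theorem 3.1. ∎

### B.4 Proof of Proposition 3.6

The distance to the product space is at least the error of projecting in one variable only. It suffices to bound each of these two errors in expectation under a suitable $\mu^N$.

First fix $N$, depending only on $d$, and a good set $S$. The function $t\mapsto\langle Q(t,\cdot),g_S/\|g_S\|\rangle$ has uncorrelated coefficients on the $\varphi_{|S|,r}$, with variances $\asymp r^{-2}$. By (F1), its mean squared distance to $U$ is $\gtrsim\sum_{r>T}r^{-2}\gtrsim1/T$.

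Next, let $P_W$ be the projector on $W$. By Bessel's inequality and Lemma B.1, the mean squared error of projecting in $\theta$ is at least
$$cN^{-1}\sum_{S\text{ good}}\|g_S-P_Wg_S\|^2 .$$
By (6), $\sum_{S\text{ good}}\|P_Wg_S\|^2/\|g_S\|^2\le Np$. Choose $N\asymp p^{1/(d-1)}$ so that $Np$ is at most half the number of good sets. By Lemma B.2, the error is then $\gtrsim N^{-2}\asymp p^{-2/(d-1)}$.

The last inequality of the proposition holds because a sum dominates any weighted geometric mean of its terms. ∎

## C Proof of Proposition 3.3

**Upper bound.** The map $T_\nu$ is the gradient of a convex $1$-Lipschitz function on $\mathbb R^d$. The Hessian of this function is a positive semidefinite matrix measure. By integration by parts, its trace has mass at most $C$ on $\Omega$. Thus $T_\nu$ is uniformly bounded in $BV\cap L^\infty$.

Let $\bar T$ be obtained by averaging $T_\nu$ on each of $L^d$ equal subcubes. The $L^1$ Poincaré inequality gives
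$$\|T_\nu-\bar T\|_2^2\le2\|T_\nu-\bar T\|_1\lesssim1/L.$$
Adding $\mathrm{Id}$ to the space of piecewise constant fields yields $w_q\lesssim q^{-1/d}$.

**Lower bound.** Let $\theta\sim\sigma$, and let $b$ be independent and uniform on $[-1,1]$. The map $T(x)=\theta\,\mathbf 1\{\theta\cdot x>b\}$ is the gradient of a convex function. It is therefore the Brenier map of $\mu=T_\#\rho$.

Let $f$ belong to the span of the first $L^d$ Dirichlet eigenfunctions of $\Omega$, extended by zero. Then $\|\nabla f\|\lesssim L\|f\|$. Up to a constant factor, $\langle T,\nabla f\rangle$ is the integral of $f$ over the hyperplane $\{\theta\cdot x=b\}$. The Fourier slice theorem and Jensen's inequality give
$$\mathbb E\langle T,\nabla f\rangle^2=c\int|\hat f(\zeta)|^2|\zeta|^{1-d}d\zeta\gtrsim L^{1-d}\|f\|^2\gtrsim L^{-d-1}\|\nabla f\|^2 .$$
Imposing $\mathbb E\langle T,\nabla f\rangle=0$ removes at most one dimension. By (F1), $\lambda_{L^d-1}\gtrsim L^{-d-1}$ for all $L\ge2$. The remaining assertions follow from (3). ∎

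## D Proof of Theorem 3.4

For a cloud $x_1,\dots,x_m$, let $Q_1(\theta)\le\dots\le Q_m(\theta)$ be the sorted values of the $\theta\cdot x_i$. We identify its embedding isometrically with $m^{-1/2}(Q_1,\dots,Q_m)\in L^2(\sigma;\mathbb R^m)$.

### D.1 Upper bound

Fix the cloud and put $M=m^{-1}\sum_i|x_i|^2$. Let $V_k(\theta)$ be the point of rank $k$, with ties broken by index.

For $L\ge1$, let $\Pi_{>L}$ be the projector on spherical harmonics of degree greater than $L$. Let $\theta,\theta'$ be the values at times $0$ and $L^{-2}$ of the stationary diffusion on the sphere with generator $\Delta$. Expanding in spherical harmonics gives
$$\|\Pi_{>L}f\|^2\le\mathbb E|f(\theta)-f(\theta')|^2,\qquad\mathbb E|\theta-\theta'|^2\lesssim L^{-2}.$$

The rotation fields $D_{ab}=\theta_a\partial_b-\theta_b\partial_a$ commute with $\Pi_{>L}$, and $\sum_{a<b}|D_{ab}f|^2=|\nabla f|^2$. Moreover $D_{ab}Q_k=\theta_aV_{k,b}-\theta_bV_{k,a}$ almost everywhere. Hence
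$$L^2\|\Pi_{>L}Q_k\|^2\le\sum_{a<b}\|\Pi_{>L}D_{ab}Q_k\|^2\lesssim\mathbb E|V_k(\theta)-V_k(\theta')|^2+\mathbb E\big[|\theta-\theta'|^2|V_k(\theta)|^2\big].$$

By rotation invariance, two distinct points change order with probability $\mathbb E[\angle(\theta,\theta')]/\pi\lesssim1/L$. A given point thus changes rank with probability $\lesssim m/L$. We also have
$$\sum_k|V_k(\theta)-V_k(\theta')|^2\le4\sum_i|x_i|^2\,\mathbf 1\{x_i\text{ changes rank}\}.$$
Combining these bounds gives $m^{-1}\sum_k\|\Pi_{>L}Q_k\|^2\lesssim MmL^{-3}$.

The retained space has dimension at most $CmL^{d-1}$. Taking expectations over the cloud and arguing as in (3), we obtain $\lambda_j(\Sigma_m)\lesssim M_2L^{-d-2}$ for $j\ge C'mL^{d-1}$. This proves (i) for $j\ge C'm$. For smaller $j$, use $\lambda_j(\Sigma_m)\le M_2$. ∎

### D.2 Lower bound

Conditioning on $(b,\tau)$ and using (F2), we may assume that $\mu=\mathcal N(0,I_d)$.

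Let $\mathsf s:\mathbb R^m\to\mathbb R^m$ be the sorting map, and let $\mathsf s=\sum_{r\ge0}\mathsf s_r$ be its Hermite expansion by degree. For $Y\sim\mathcal N(0,I_m)$, set $A_r=\mathbb E[\mathsf s_r(Y)\mathsf s_r(Y)^\top]\succeq0$. The projections of the sample on $\theta$ and $\theta'$ are standard Gaussian vectors with correlation $\theta\cdot\theta'$. By Mehler's formula, the covariance kernel of the embedding is
$$\frac1m\sum_{r\ge1}(\theta\cdot\theta')^rA_r . \tag{9}$$

**Lemma D.1.** *There is a constant $\varepsilon\in(0,1)$ with the following property. For $0<h\le c/m$, there is a set $\mathcal R\subset[\varepsilon h^{-2},\varepsilon^{-1}h^{-2}]$ of integers of the same parity such that $\sum_{r\in\mathcal R}A_r$ has at least $cm$ eigenvalues larger than $cmh^3$.*

*Proof.* For $0<h<1$, put $\varrho=1-h^2$ and $Y'=\varrho Y+\sqrt{1-\varrho^2}\,Z$, where $Z$ is an independent copy of $Y$. The Jacobian $J$ of $\mathsf s$ is almost everywhere a permutation matrix. Differentiating the Hermite expansion gives
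$$\sum_rrA_r=I_m,\qquad\mathbb E[J(Y)J(Y')^\top]=\sum_rr\varrho^{r-1}A_r .$$
The second matrix is symmetric and doubly stochastic. Consider the difference
$$D(h)=\sum_{r\ge1}r(1-\varrho^{r-1})A_r .$$
Its entry $D(h)_{kk}$ is the probability that rank $k$ is held by different indices in $Y$ and $Y'$.

*Step 1: $\|D(h)\|_{\rm op}\lesssim mh$.* We may assume that $h\le1/2$. Let $E$ be the event that indices $1$ and $2$ change order. It implies $|Y_2-Y_1|\le Ch|Z_2-Z_1|$, so $\mathbb P(E\mid Y_1)\lesssim h$.

If $Y_1$ has rank $k$, then its rank among $Y_1,Y_3,\dots,Y_m$ is $k-1$ or $k$. This last event has probability at most $2/(m-1)$, and it is independent of $E$ given $Y_1$. By exchangeability,
$$D(h)_{kk}\le m(m-1)\,\mathbb P(Y_1\text{ has rank }k,\ E)\lesssim mh .$$
The absolute values of the entries in row $k$ sum to $2D(h)_{kk}$, which proves the claim.

*Step 2: $\operatorname{tr}D(h)\gtrsim m^2h$ for $h\le c/m$.* Condition on $(Y_1,Z_1)\in[-1,1]^2$, an event of constant probability. Given these two variables, each other index changes order with index $1$ independently, with a common probability $p$. We have
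$$\{Z_2\le-2,\ 0<Y_2-Y_1<h\}\subset E\subset\{|Y_2-Y_1|\le Ch(1+|Z_2|)\},$$
so $p\asymp h$. Exactly one such change occurs with probability $(m-1)p(1-p)^{m-2}\gtrsim mh$. In that case index $1$ changes rank. The claim follows from $\operatorname{tr}D(h)=m\,\mathbb P(\text{index }1\text{ changes rank})$.

*Step 3: localization in $r$.* Put $v_r=r\operatorname{tr}A_r$. For $x\ge2$, Step 1 gives
$$\sum_{r\ge x}v_r\lesssim\operatorname{tr}D(x^{-1/2})\lesssim m^2x^{-1/2}.$$
The resulting bound also holds for $0<x<2$, because $\sum_rv_r=m$. Integrating it gives $\sum_{r\le x}rv_r\lesssim m^2x^{1/2}$.

Since $1-\varrho^{r-1}\le\min(1,rh^2)$, the indices outside $[\varepsilon h^{-2},\varepsilon^{-1}h^{-2}]$ contribute at most $C\sqrt\varepsilon\,m^2h$ to $\operatorname{tr}D(h)$. Fix $\varepsilon$ small. By Step 2, one parity class $\mathcal R$ in this interval contributes a matrix $D'$ with
$$0\preceq D'\preceq D(h),\qquad\operatorname{tr}D'\gtrsim m^2h.$$
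This $m\times m$ matrix has norm $\lesssim mh$, so at least $cm$ of its eigenvalues exceed $cmh$. Finally, $\sum_{r\in\mathcal R}A_r\succeq\varepsilon h^2D'$. ∎

Let $K_r$ be the positive semidefinite operator on $L^2(\sigma)$ with kernel $(\theta\cdot\theta')^r$. By the Funk–Hecke formula, its eigenvalue on harmonics of degree $\ell\le r$, with $\ell\equiv r\pmod2$, is
$$2^{-r}\binom r{(r-\ell)/2}\,\frac{\Gamma(\frac d2)\,\Gamma(\frac{r+\ell}2+1)}{\Gamma(\frac{r+\ell+d}2)} .$$
By Stirling's formula, this is $\gtrsim r^{-(d-1)/2}$ when $\ell\le\sqrt r$.

Let $\Pi$ be the projector on the degrees $\ell\le\sqrt\varepsilon/h$ that have the parity of $\mathcal R$. For $h\le\sqrt\varepsilon$, its rank is $\gtrsim h^{1-d}$. Moreover $K_r\succeq ch^{d-1}\Pi$ for all $r\in\mathcal R$.

Every term of (9) is positive semidefinite. The covariance therefore dominates $cm^{-1}h^{d-1}$ times the Kronecker product of $\sum_{r\in\mathcal R}A_r$ and $\Pi$. By Lemma D.1, it has at least $cmh^{1-d}$ eigenvalues larger than $ch^{d+2}$.

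Take $h=c'(m/j)^{1/(d-1)}$ with $c'$ small. Then $h\le c'/m$ because $j\ge m^d$, and the count is at least $j$. This proves (ii). ∎

## E Proof of Theorem 3.5

### E.1 A fourth-moment bound

Write $\phi=\Phi(\mu)$. We know that $\|\phi\|\le C$ and $w_q\lesssim q^{-\beta}$, with $0<\beta<1$. By summing nearly optimal subspaces, we obtain nested spaces $\{0\}=V_0\subset V_1\subset\cdots$ such that
$$\dim V_a\le2^{a+1},\qquad\operatorname{dist}(\phi,V_a)^2\lesssim2^{-a\beta}.$$
Choose a constant $C_1$ with $\|\phi\|^2\le C_1$, and set $u_a=C_12^{-a(1+\beta)}$. Let $F_a$ be the spectral projector of $\Sigma$ on $[0,u_a]$. In particular, $F_0=I$.

**Lemma E.1.** *For every integer $A\ge0$, one has $\mathbb E\|F_A\phi\|^4\lesssim2^{-2A\beta}$.*

*Proof.* Let $\psi=F_A\phi$ and $U_a=F_AV_a$. These spaces are nested, and $\operatorname{dist}(\psi,U_a)^2\lesssim2^{-a\beta}$.

Let $\psi_a$ be the projection of $\psi$ on $U_{a+1}\ominus U_a$. Then $\|\psi_a\|^2\lesssim2^{-a\beta}$. Since $\mathbb E[\psi\otimes\psi]\preceq u_AI$, we also have $\mathbb E\|\psi_a\|^2\le2^{a+2}u_A$. Hence $\mathbb E\|\psi_a\|^4\lesssim2^{a(1-\beta)}u_A$.

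Now $\|\psi\|^2=\sum_{a<A}\|\psi_a\|^2+\operatorname{dist}(\psi,U_A)^2$. Minkowski's inequality and $\beta<1$ give
$$(\mathbb E\|\psi\|^4)^{1/2}\lesssim\sum_{a<A}\big(2^{a(1-\beta)}u_A\big)^{1/2}+2^{-A\beta}\lesssim2^{-A\beta}.\qquad∎$$

### E.2 Upper bound

Suppose first that $q\le n$. Write $P=P_{\le q}$, $\hat P=\hat P_{\le q}$ and $M=\hat P-P$. Let $\Sigma^n=n^{-1}\sum_i\Phi(\mu_i)\otimes\Phi(\mu_i)$ and $\Xi=\Sigma^n-\Sigma$. The optimality of $\hat P$ gives $\langle\hat\Sigma,M\rangle_{\rm HS}\ge0$, and so
$$R(\hat P)-R(P)\le\langle\Xi,M\rangle_{\rm HS}+\langle\hat\Sigma-\Sigma^n,M\rangle_{\rm HS}.$$
Since $\|M\|_{\rm op}\le1$, we have $|\langle Mf,f\rangle-\langle Mg,g\rangle|\le\|f-g\|\,\|f+g\|$ for all $f,g$. The second term therefore has expectation $\lesssim r_m$.

For the first term, choose $A$ with $2^A\le q<2^{A+1}$, and put $G_a=F_a-F_{a+1}$. Then
$$\Xi=\sum_{a<A}\big(G_a\Xi F_a+F_{a+1}\Xi G_a\big)+F_A\Xi F_A .$$
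Since $G_a\preceq\Sigma/u_{a+1}$ and $R(P)\le R(\hat P)$,
$$\|G_aM\|_{\rm HS}\le\|G_a(I-P)\|_{\rm HS}+\|G_a(I-\hat P)\|_{\rm HS}\le2\big(R(\hat P)/u_{a+1}\big)^{1/2}.$$
Using also $\|M\|_{\rm HS}\le\sqrt{2q}$, we obtain
$$\langle\Xi,M\rangle_{\rm HS}\le4\sum_{a<A}\|F_a\Xi F_a\|_{\rm HS}\big(R(\hat P)/u_{a+1}\big)^{1/2}+\sqrt{2q}\,\|F_A\Xi F_A\|_{\rm HS}.$$

By independence and Lemma E.1, $\mathbb E\|F_a\Xi F_a\|_{\rm HS}^2\lesssim2^{-2a\beta}/n$. Moreover $\mathbb ER(\hat P)\le w_q+\mathcal E_q$. The Cauchy–Schwarz inequality and a geometric sum yield
$$\mathcal E_q\lesssim n^{-1/2}q^{(1-\beta)/2}\big(q^{-\beta}+\mathcal E_q\big)^{1/2}+n^{-1/2}q^{1/2-\beta}+r_m .$$
It follows that
$$\mathcal E_q\lesssim n^{-1/2}q^{1/2-\beta}+n^{-1}q^{1-\beta}+r_m.$$
The middle term is at most the first, because $q\le n$.

If $q>n$, the range of $\hat P_{\le q}$ contains every $\Phi(\hat\mu_i)$. It thus contains the range of an empirical minimizer of rank $n$. Hence $\mathcal E_q\le w_n+\mathcal E_n\lesssim n^{-\beta}+r_m$. ∎

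### E.3 Lower bound

**The case $q=1$.** Take two measures whose embeddings $u,v$ are orthogonal and have the same nonzero norm. For SW, use Dirac masses at two orthogonal unit vectors. For LOT, use the translates of $\rho$ by two orthogonal vectors of length $1/2$.

Consider the two laws that give these measures the probabilities $(\frac12\pm\delta,\frac12\mp\delta)$, with $\delta=1/(4\sqrt n)$. For any $P\in\mathcal P_1$, the two excess risks add up to
$$(1+2\delta)\|u\|^2-\|Pu\|^2-\|Pv\|^2\ge2\delta\|u\|^2 .$$
By Pinsker's inequality, the two laws of $(\mu_1,\dots,\mu_n)$ are at total variation distance at most $3/4$. Every estimator therefore has expected excess risk $\gtrsim n^{-1/2}$ under one of them. This proves (ii) when $\beta\ge1/2$.

**The case $q=2n$.** Suppose that $\beta<1/2$. By Theorem 3.1 or Proposition 3.3, there is a law $\Lambda$ on $\mathcal M(B)$ under which every projector of rank $q$ has reconstruction error at least $cq^{-\beta}$.

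Draw $\nu_1,\dots,\nu_q$ independently from $\Lambda$. Given these measures, let $\mu=\nu_I$ with $I$ uniform on $\{1,\dots,q\}$. For this population, $R(P_{\le q})=0$.

The data involve at most $n=q/2$ of the indices. Condition on these indices, on the corresponding measures, and on $\tilde P$. The other $\nu_i$ still have law $\Lambda$, so
$$\mathbb ER(\tilde P)=\frac1q\sum_{i=1}^q\mathbb E\|\Phi(\nu_i)-\tilde P\Phi(\nu_i)\|^2\ge\frac c2\,q^{-\beta}.$$
Some realization of $(\nu_1,\dots,\nu_q)$ therefore gives expected excess risk $\gtrsim n^{-\beta}$. ∎
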